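# Structured distances to singularity for matrix pencils with symmetry structures: exact formulas and two-sided estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distance from a regular complex $n\times n$ pencil with a symmetry structure to the singular pencils with the same structure. Prajapati and Sharma bounded it from above by the distance to a common null space, and from below by eigenvalue backward errors. We extend their common null space formulas to exact variational formulas for the distance to singularity itself. We then prove a converse to their lower bound. If the pencil has norm one and its largest unstructured eigenvalue backward error is $\eta$, then the structured distance is $O\big(n^2(\eta\log(e/\eta))^{1/3}\big)$ for Hermitian, skew-Hermitian, $*$-even, $*$-odd and $*$-palindromic pencils. It is $O\big(n^{5/4}(\eta\log(e/\eta))^{1/2}\big)$ for T-palindromic, T-even and T-odd pencils. For each of these structures and each $n\ge20$, the structured distance can be as large as a constant times the square root of the unstructured one, as the latter tends to zero. Hence the exponent $1/2$ is optimal for the T-structures. For the $*$-structures we only locate the optimal exponent in $[1/3,1/2]$.

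**Keywords:** structured matrix pencil, distance to singularity, eigenvalue backward error, isotropic subspace, bordered pencil

## 1 Introduction

A pencil $L(s)=A+sE$ with $A,E\in\mathbb C^{n,n}$ is *singular* if $\det L(s)$ vanishes identically, and *regular* otherwise. We measure pencils by $\nu(L)=\sqrt{\|A\|^2+\|E\|^2}$, where $\|\cdot\|$ is the spectral norm. The distance from $L$ to the singular pencils is denoted by $\delta(L)$. If $L$ has a symmetry structure $\mathbb S$, then $\delta^{\mathbb S}(L)$ is its distance to the singular pencils with that structure. These numbers measure how much the data of a linear differential-algebraic equation can change before unique solvability is lost.

The study of $\delta(L)$ goes back to Byers, He and Mehrmann [3]. Numerical methods for it and for structured variants are given in [5, 6, 7, 9]; see [17] for a recent survey. Low rank perturbations, including Hermitian ones, are treated in [14]. For real dissipative Hamiltonian pencils, singularity is equivalent to the existence of a common null vector [15], so we leave that structure aside.

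The closest work to ours is that of Prajapati and Sharma [19]. They computed the structured distance $\delta_0^{\mathbb S}(L)$ to a common null space, and showed that
$$
\sup_{\lambda\in\mathbb C}\eta^{\mathbb S}(L,\lambda)\le\delta^{\mathbb S}(L)\le\delta_0^{\mathbb S}(L). \tag{1.1}
$$
Here $\eta^{\mathbb S}(L,\lambda)$ is the structured backward error of $\lambda$ as an eigenvalue. The left-hand side is at least its unstructured counterpart
$$
\eta(L)=\sup_{\lambda\in\mathbb C}\frac{\sigma_{\min}(A+\lambda E)}{\sqrt{1+|\lambda|^2}},
$$
and $\eta(L)\le\delta(L)\le\delta^{\mathbb S}(L)$.

A singular pencil need not have a common null vector, so the upper bound in (1.1) need not be small near a singular pencil. Thus (1.1) does not say how close a pencil with small backward errors must be to a structured singular pencil. The experiments in [19] also suggest that $\delta^{\mathbb S}$ can be considerably larger than $\delta$, but do not determine by how much. We address both questions.

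### 1.1 Contribution and outline of the paper

We call the Hermitian, skew-Hermitian, $*$-even, $*$-odd and $*$-palindromic structures the *$*$-structures*. We call the T-palindromic, T-even and T-odd structures the *T-structures*.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $L$ be a regular $n\times n$ pencil with structure $\mathbb S$, where $n\ge2$. Put $\nu=\nu(L)$ and $\eta=\eta(L)$.*

1. *If $\mathbb S$ is a $*$-structure, then*
$$\eta\le\delta^{\mathbb S}(L)\le C\,n^{2}\Big(\nu^2\eta\log\frac{e\nu}{\eta}\Big)^{1/3}.$$
2. *If $\mathbb S$ is a T-structure, then*
$$\eta\le\delta^{\mathbb S}(L)\le C\,n^{5/4}\Big(\nu\eta\log\frac{e\nu}{\eta}\Big)^{1/2}.$$

The upper bounds increase with $\eta\in(0,\nu]$. They therefore remain true if $\eta$ is replaced by $\delta(L)$ or by the lower bound in (1.1). We know of no earlier estimate of this kind for these structured distances.

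Section 2 collects notation and preliminary results. In Section 3, we give exact formulas for $\delta^{\mathbb S}$ as minima over pairs of nested subspaces. In Section 4, we prove Theorem 1.1 by constructing suitable subspaces.

In Section 5, we construct structured pencils of every size $n\ge20$ with $\delta\le t^2$ and $\delta^{\mathbb S}\ge ct$ for small $t$. So no exponent larger than $1/2$ is possible in Theorem 1.1, even with $\delta(L)$ in place of $\eta$. In particular, an upper bound for the unstructured distance does not carry over to the structured one at the cost of a factor depending only on $n$.

## 2 Notation and preliminaries

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The Moore–Penrose pseudoinverse of $X$ is $X^\dagger$. We put
$$
\langle\lambda\rangle=\sqrt{1+|\lambda|^2},\qquad
\chi(\lambda,\zeta)=\frac{|\lambda-\zeta|}{\langle\lambda\rangle\langle\zeta\rangle},\qquad
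d\mu(\lambda)=\frac{d^2\lambda}{\pi\langle\lambda\rangle^4},
$$
where $d^2\lambda$ is area measure on $\mathbb C$. Thus $\chi$ is the chordal distance and $\mu$ is the uniform probability measure on the Riemann sphere. For fixed $\lambda$, the function $\chi(\lambda,\cdot)^2$ is uniformly distributed on $[0,1]$ under $\mu$. For a matrix or vector pencil $P$, we write $P_\lambda=P(\lambda)/\langle\lambda\rangle$, so that $\|P_\lambda\|\le\nu(P)$.

**Definition 2.1.** Let $\star\in\{*,T\}$. The pencil $A+sE$ is *$\star$-even* if $(A^\star,E^\star)=(A,-E)$, *$\star$-odd* if $(A^\star,E^\star)=(-A,E)$, and *$\star$-palindromic* if $E=A^\star$. It is *Hermitian* or *skew-Hermitian* if both coefficients are. For subspaces $\mathcal V,\mathcal W\subseteq\mathbb C^n$, set
$$
\beta(\mathcal V,\mathcal W)=\max\big\{|w^\star Mv| : M\in\{A,E\},\ v\in\mathcal V,\ w\in\mathcal W,\ \|v\|=\|w\|=1\big\},
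$$
where $\star=*$ for the $*$-structures and $\star=T$ for the T-structures.

**Remark 2.2.** Replace $(A,E)$ by $(q_{11}A+q_{12}E,\ q_{21}A+q_{22}E)$, where $[q_{ij}]$ is unitary. This preserves singularity and $\eta$, and changes $\nu$ by a factor of at most $\sqrt2$ in either direction. Such a substitution maps each $*$-structure bijectively onto the Hermitian structure, and each T-structure onto the T-even structure. For palindromic pencils, use $(A+E,\,i(A-E))/\sqrt2$ and $(A+E,\,A-E)/\sqrt2$, respectively. For estimates up to constants, it therefore suffices to treat Hermitian and T-even pencils.

**Lemma 2.3** ([4, 18])**.** *Given blocks $X_{11},X_{12},X_{21}$ of compatible sizes, there is a block $X_{22}$ such that*
$$
\left\|\begin{bmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{bmatrix}\right\|
=\max\left\{\left\|\begin{bmatrix}X_{11}&X_{12}\end{bmatrix}\right\|,\ \left\|\begin{bmatrix}X_{11}\\X_{21}\end{bmatrix}\right\|\right\}.
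$$

For linearly independent vectors $v_i$, $i\in\mathcal I$, let $\operatorname{vol}(\mathcal I)$ be the square root of their Gram determinant. We set $\operatorname{vol}(\emptyset)=1$, and give dependent families volume zero. If $d_i$ is the distance from $v_i$ to the span of the other vectors, then
$$
\operatorname{vol}(\mathcal I)=d_i\operatorname{vol}(\mathcal I\setminus\{i\}),\qquad
|a_i|\,d_i\le\Big\|\sum_{j\in\mathcal I}a_jv_j\Big\| \quad\text{for all scalars } a_j. \tag{2.1}
$$

## 3 Exact formulas for the structured distance to singularity

We call $(V,W)$ a *nested pair* if $V\in\mathbb C^{n,k}$ and $W\in\mathbb C^{n,n+1-k}$ have orthonormal columns and $\operatorname{range}V\subseteq\operatorname{range}W$, where $1\le k\le(n+1)/2$. The following result adapts the Schur form description of singularity used in [3, 6]. Related condensed forms for Hermitian pencils are studied in [13].

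**Theorem 3.1.** *Let $L(s)=A+sE$ have a $*$-structure or a T-structure $\mathbb S$. If $\mathbb S$ is not palindromic, then*
$$
\delta^{\mathbb S}(L)=\min_{(V,W)}\sqrt{\|W^\star AV\|^2+\|W^\star EV\|^2}.
$$
*If $\mathbb S$ is $\star$-palindromic, then*
$$
\delta^{\mathbb S}(L)=\sqrt2\,\min_{(V,W)}\max\big\{\|W^\star AV\|,\ \|W^\star A^\star V\|\big\}.
$$
*Both minima are taken over all nested pairs.*

**Proof.** We first show that a structured pencil is singular if and only if $W^\star AV=W^\star EV=0$ for some nested pair.

If such a pair exists, then every $L(\lambda)$ maps a space of dimension $k$ into one of dimension $k-1$, so $L$ is singular.

Conversely, the generalized Schur form of a singular pencil has a zero diagonal entry. This gives subspaces $\mathcal V_0,\mathcal W_0$ with $\dim\mathcal V_0+\dim\mathcal W_0=n+1$ and $\beta(\mathcal V_0,\mathcal W_0)=0$. By the symmetry, $\beta(\mathcal W_0,\mathcal V_0)=0$ as well. Hence $\beta(\mathcal V_0\cap\mathcal W_0,\ \mathcal V_0+\mathcal W_0)=0$. These two spaces are nested, and their dimensions still add up to $n+1$.

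It remains to minimize over perturbations for a fixed nested pair. We may assume $W=[V\ \ V']$. For $M\in\{A,E\}$, a structured perturbation must satisfy
$$
W^\star\Delta_MV=W^\star MV,\qquad V^\star\Delta_MW=V^\star MW.
$$
Complete $W$ to a unitary matrix $Q=[V\ \ V'\ \ V'']$. The conditions prescribe the $(1,1)$, $(1,2)$ and $(2,1)$ blocks of $Q^\star\Delta_MQ$. Setting the third block row and column to zero and using Lemma 2.3, we see that the least possible norm of $\Delta_M$ is
$$\max\{\|W^\star MV\|,\|V^\star MW\|\}.$$
If $M^\star=\pm M$, these two norms agree, and $(\Delta_M\pm\Delta_M^\star)/2$ is a structured minimizer. In the palindromic case, take $\Delta_E=\Delta_A^\star$. ∎

Restricting the minima to $k=1$ gives $\delta_0^{\mathbb S}(L)$, which is the quantity evaluated in [19, Theorems 3.4, 3.6 and 3.7]. The minimization over all nested pairs is not convex. We use it through the following consequence.

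**Corollary 3.2.** *Let $L$ be as in Theorem 3.1.*

1. *If $\mathcal V\subseteq\mathcal W$ and $\dim\mathcal V+\dim\mathcal W\ge n+1$, then $\delta^{\mathbb S}(L)\le\sqrt2\,\beta(\mathcal V,\mathcal W)$.*
2. *Suppose $\dim\mathcal U<\dim\mathcal V$, and $\operatorname{dist}(Mv,\mathcal U)\le b$ for $M\in\{A,E\}$ and all unit vectors $v\in\mathcal V$. Then $\delta^{\mathbb S}(L)\le\sqrt2\,(\beta(\mathcal V,\mathcal V)+b)$.*

**Proof.** For part 1, shrink $\mathcal V$ if necessary and apply Theorem 3.1. For part 2, put
$$\mathcal W=\mathcal V\oplus\{w\in\mathcal V^\perp: w^\star z=0\text{ for all }z\in\mathcal U\}.$$
Then $\dim\mathcal W\ge n-\dim\mathcal U$ and $\beta(\mathcal V,\mathcal W)\le\beta(\mathcal V,\mathcal V)+b$, so part 1 applies. ∎

## 4 Upper bounds from eigenvalue backward errors

By scaling and Remark 2.2, it suffices to consider Hermitian and T-even pencils with $n\ge2$ that satisfy
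$$
\nu(L)\le1,\qquad \sigma_{\min}(L_\lambda)\le\eta\quad\text{for all }\lambda\in\mathbb C, \tag{4.1}
$$
where $0<\eta\le1$. Put $\Lambda=\log(e/\eta)$. Note that $\eta\Lambda\le1$ and $\delta^{\mathbb S}(L)\le1$.

We border $L$ by a random row and column, and select eigenvectors of the bordered pencil by maximizing a volume. Random bordering is used in [10] to compute eigenvalues of singular pencils; see [12] for a probabilistic analysis of such methods. Selection by maximal volume is classical [8]. The version in Section 4.3, which exchanges paired vectors, is in the spirit of the Lagrangian graph bases of [16].

### 4.1 Bordered pencils

We call a random vector in $\mathbb C^n$ *Gaussian* if its entries are independent circular complex normal variables with mean zero and variance $1/n$. Let $L$ be regular, and let $u(s)=u_0+su_1$ with independent Gaussian $u_0,u_1$. For a row pencil $\ell(s)=\ell_0+s\ell_1$ and a scalar $d$, both chosen later, define
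$$
\widehat L(s)=\widehat A+s\widehat E=\begin{bmatrix}L(s)&u(s)\\ \ell(s)&d\end{bmatrix},\qquad
x(s)=L(s)^{-1}u(s),\qquad g(s)=\ell(s)x(s)-d.
$$
Then $\det\widehat L=-g\det L$ and
$$
\widehat L(s)\begin{bmatrix}x(s)\\-1\end{bmatrix}=g(s)\,e_{n+1}. \tag{4.2}
$$
For a simple zero $\lambda_i$ of $g$ that is not an eigenvalue of $L$, put
$$
p_i=\frac1{\langle\lambda_i\rangle g'(\lambda_i)},\qquad
v_i=p_i\begin{bmatrix}x(\lambda_i)\\-1\end{bmatrix},\qquad
B_i=\frac{\widehat E-\bar\lambda_i\widehat A}{\langle\lambda_i\rangle}.
$$
These satisfy
$$
\widehat L(\lambda_i)v_i=0,\qquad B_iv_i=\langle\lambda_i\rangle\widehat Ev_i,\qquad \|B_i\|\le\nu(\widehat L). \tag{4.3}
$$
At a multiple zero we set $|p_i|=\infty$, with the convention $0\cdot\infty=0$.

**Lemma 4.1.** *If (4.1) holds and $L(\lambda)$ is invertible, then $\mathbb E\|x(\lambda)\|^{-2}\le2n\eta^2\Lambda$.*

**Proof.** We have $x(\lambda)=L_\lambda^{-1}u_\lambda$, and $u_\lambda$ is Gaussian. The singular value decomposition of $L_\lambda$ gives $n\|x(\lambda)\|^2\ge\xi_1/\eta^2+\xi_2$, where $\xi_1,\xi_2$ are independent exponential variables of mean one. Now
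$$
\mathbb E\frac1{\xi_1/\eta^2+\xi_2}=\int_0^\infty\frac{dt}{(1+t/\eta^2)(1+t)}\le\eta^2+\eta^2\log\frac1{\eta^2}+\eta^2=2\eta^2\Lambda,
$$
where we split the integral at $\eta^2$ and $1$. ∎

The next lemma is the elementary direction of the Kac–Rice formula [1].

**Lemma 4.2.** *Let $\Omega\subseteq\mathbb C$ be open and contain no eigenvalue of $L$. Let $F\ge0$ and $h\ge0$ be nonrandom continuous functions on $\Omega$. Suppose that, for each $\lambda\in\Omega$, the random variable $g(\lambda)$ has a density bounded by $nh(\lambda)/(\pi\langle\lambda\rangle^2)$. Then*
$$
\mathbb E\sum_{\lambda_i\in\Omega}F(\lambda_i)|p_i|^2\le n\int_\Omega Fh\,d\mu,
$$
*where the sum runs over the zeros of $g$. If $\int_\Omega h\,d\mu<\infty$, then almost surely all these zeros are simple.*

**Proof.** Near a simple zero $\lambda_i$, the set $\{|g|\le t\}$ has area $(1+o(1))\pi t^2/|g'(\lambda_i)|^2$ as $t\to0$. Near a multiple zero, its area divided by $t^2$ tends to infinity. Hence
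$$
\sum_{\lambda_i\in\Omega}F(\lambda_i)|p_i|^2\le\liminf_{t\to0}\frac1{\pi t^2}\int_\Omega\frac{F(\lambda)}{\langle\lambda\rangle^2}\,\mathbf 1_{\{|g(\lambda)|\le t\}}\,d^2\lambda.
$$
Take expectations and apply Fatou's lemma and Tonelli's theorem. The last assertion follows with $F=1$. ∎

### 4.2 Hermitian and related structures

**Theorem 4.3.** *If $L$ is Hermitian and satisfies (4.1), then $\delta^{\rm Herm}(L)\lesssim n^2(\eta\Lambda)^{1/3}$.*

**Proof.** Put $\varepsilon=n(\eta\Lambda)^{1/3}$. We may assume that $n\varepsilon$ is smaller than a suitable absolute constant, since otherwise the assertion follows from $\delta^{\rm Herm}(L)\le1$. By density and continuity, we may also assume that $L$ has $n$ distinct finite eigenvalues. We verify the hypotheses of Corollary 3.2(2).

*Step 1: choice of the border.* By Lemma 4.1 and Markov's inequality, we can fix $u$ with
$$
\nu(u)\lesssim1,\qquad \int\|x\|^{-2}d\mu\lesssim n\eta^2\Lambda. \tag{4.4}
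$$
We also require two properties that hold almost surely: $u_0,u_1$ are linearly independent, and $\operatorname{adj}(L(\zeta))u(\zeta)\ne0$ at every eigenvalue $\zeta$ of $L$.

Let $\Omega$ be the complement of the spectrum of $L$. Define
$$
y(\lambda)=\frac{x(\lambda)}{\|x(\lambda)\|},\qquad \Gamma=\int yy^*\,d\mu,\qquad \|v\|_\Gamma^2=v^*\Gamma^\dagger v\quad(v\in\operatorname{range}\Gamma).
$$
By continuity, $x(\lambda)\in\operatorname{range}\Gamma$ for all $\lambda\in\Omega$. Also $\int\|y\|_\Gamma^2\,d\mu=\operatorname{rank}\Gamma\le n$.

Now take $d=0$ and independent Gaussian rows $\ell_0,\ell_1$. Then $g(\lambda)$ is complex normal with variance $\langle\lambda\rangle^2\|x(\lambda)\|^2/n$. Lemma 4.2 applies with $h=\|x\|^{-2}$. The choices $F=1$ and $F=\|x\|_\Gamma^2$ give
$$
\mathbb E\sum_i|p_i|^2\lesssim n^2\eta^2\Lambda,\qquad \mathbb E\sum_i\|p_ix(\lambda_i)\|_\Gamma^2\le n^2.
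$$
Almost surely $\det\widehat E=-\ell_1\operatorname{adj}(E)u_1\ne0$, and $\det\widehat L(\zeta)=-\ell(\zeta)\operatorname{adj}(L(\zeta))u(\zeta)\ne0$ at the eigenvalues of $L$. So $\widehat L$ has $n+1$ finite eigenvalues, and they are simple zeros of $g$ in $\Omega$. By the Markov and Cauchy–Schwarz inequalities, we can fix such an $\ell$ with
$$
\nu(\widehat L)\lesssim1,\qquad \sum_i|p_i|\lesssim n^{3/2}\eta\Lambda,\qquad \sum_i\|p_ix(\lambda_i)\|_\Gamma\lesssim n^{3/2}. \tag{4.5}
$$

*Step 2: the forms $A$ and $E$ are small in the norm $\|\cdot\|_\Gamma$.* For $M\in\{A,E\}$, let $k_M(\lambda,\zeta)=y(\zeta)^*My(\lambda)$. Put $\rho(\lambda)=\|L_\lambda y(\lambda)\|\le1$. Since $L$ is Hermitian,
$$
\frac{|k_A+\lambda k_E|}{\langle\lambda\rangle}\le\rho(\lambda),\qquad
\frac{|k_A+\bar\zeta k_E|}{\langle\zeta\rangle}\le\rho(\zeta).
$$
Cramer's rule and the trivial bound $|k_M|\le1$ yield
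$$
|k_M(\lambda,\zeta)|\le\min\Big\{1,\frac{\rho(\lambda)}{\chi(\lambda,\bar\zeta)}\Big\}+\min\Big\{1,\frac{\rho(\zeta)}{\chi(\lambda,\bar\zeta)}\Big\}.
$$
Because $\chi^2$ is uniformly distributed, it follows that
$$
\iint|k_M|^2\,d\mu\,d\mu\le4\int\rho^2\log\frac e{\rho^2}\,d\mu\le4\eta^2+8\Lambda\int\rho^2\,d\mu\lesssim n\eta^2\Lambda^2.
$$
The second inequality uses the tangent bound $t\log(e/t)\le\eta^2+t\log(1/\eta^2)$. The third uses $\rho=\|u_\lambda\|/\|x\|$ and (4.4).

Every $v\in\operatorname{range}\Gamma$ equals $\int yf\,d\mu$ with $f=y^*\Gamma^\dagger v$, and $\|f\|_{L^2(\mu)}=\|v\|_\Gamma$. The Cauchy–Schwarz inequality therefore gives
$$
|w^*Mv|\lesssim n^{1/2}\eta\Lambda\,\|v\|_\Gamma\|w\|_\Gamma\qquad(v,w\in\operatorname{range}\Gamma). \tag{4.6}
$$

*Step 3: the space $\mathcal V$.* Choose a subset $\mathcal I\subseteq\{1,\dots,n+1\}$ that maximizes $\operatorname{vol}(\mathcal I)/\varepsilon^{|\mathcal I|}$. Let $\widehat{\mathcal V}=\operatorname{span}\{v_i:i\in\mathcal I\}$. Removing or adding one index and using (2.1), we find
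$$
d_i\ge\varepsilon\quad(i\in\mathcal I),\qquad \operatorname{dist}(v_j,\widehat{\mathcal V})\le\varepsilon\quad(1\le j\le n+1). \tag{4.7}
$$
Let $\hat v=\sum_{i\in\mathcal I}a_iv_i=(v,t)\in\mathbb C^n\times\mathbb C$. Then $|a_i|\le\|\hat v\|/\varepsilon$. By (4.5) and $\eta\Lambda=\varepsilon^3/n^3$,
$$
|t|\lesssim\frac{n^{3/2}\eta\Lambda}{\varepsilon}\|\hat v\|\le\varepsilon\|\hat v\|,\qquad
\|v\|_\Gamma\lesssim\frac{n^{3/2}}\varepsilon\|\hat v\|. \tag{4.8}
$$
In particular, $\|\hat v\|\le2\|v\|$. Thus the projection $\mathcal V$ of $\widehat{\mathcal V}$ onto the first $n$ coordinates has dimension $|\mathcal I|$. For unit vectors $v,w\in\mathcal V$, (4.6) and (4.8) give
$$
|w^*Mv|\lesssim n^{7/2}\eta\Lambda/\varepsilon^2\le n\varepsilon. \tag{4.9}
$$

*Step 4: the space $\mathcal U$.* Put $\widehat{\mathcal U}=\widehat E\widehat{\mathcal V}$. It has dimension $|\mathcal I|$ and contains $\widehat A\widehat{\mathcal V}$. Since $\widehat E$ is invertible, (4.2) gives the partial fraction expansion
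$$\widehat L(s)^{-1}e_{n+1}=\sum_{j=1}^{n+1}\frac{\langle\lambda_j\rangle v_j}{s-\lambda_j}.$$
Multiply by $s\widehat E$ and let $s\to\infty$. With (4.3), this yields $e_{n+1}=\sum_jB_jv_j$.

Replace each $v_j$ in this sum by its nearest point in $\widehat{\mathcal V}$. By (4.7), we obtain $z\in\widehat{\mathcal U}$ with $\|z-e_{n+1}\|\lesssim n\varepsilon$. Its last entry satisfies $|z_{n+1}|\ge1/2$. Consequently $\mathcal I\ne\emptyset$, and
$$\mathcal U=\{a\in\mathbb C^n:(a,0)\in\widehat{\mathcal U}\}$$
has dimension $|\mathcal I|-1$.

Let $v\in\mathcal V$ be a unit vector with lift $\hat v=(v,t)\in\widehat{\mathcal V}$. Then
$$\widehat A\hat v=(Av+tu_0,\ \ell_0v)\in\widehat{\mathcal U}.$$
Subtracting $(\ell_0v/z_{n+1})z$ makes the last entry zero and changes the first $n$ entries by a vector of norm $O(n\varepsilon)$. With (4.8), this gives $\operatorname{dist}(Av,\mathcal U)\lesssim n\varepsilon$. The same argument applies to $Ev$.

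By (4.9) and Corollary 3.2(2), $\delta^{\rm Herm}(L)\lesssim n\varepsilon$. ∎

### 4.3 T-palindromic and related structures

Here we use a border that preserves the structure. The eigenvalues of $\widehat L$ then occur in pairs, and one eigenvector from each pair gives an exactly isotropic subspace.

**Lemma 4.4.** *Let $n\ge3$ be odd, and let $L$ be a T-even pencil satisfying (4.1). Then there is a subspace $\mathcal V$ of dimension $(n+1)/2$ with*
$$\beta(\mathcal V,\mathcal V)\lesssim\tau:=n^{5/4}(\eta\Lambda)^{1/2}.$$

**Proof.** Since $\beta\le1$, we may assume that $\tau$ is smaller than a suitable absolute constant. In particular, $\eta\le1/n$.

*Step 1: a preliminary perturbation.* Under unitary T-congruences, $A$ can be reduced to a nonnegative diagonal matrix, and $E$ to a direct sum of $[0]$ and blocks $\left[\begin{smallmatrix}0&\sigma\\-\sigma&0\end{smallmatrix}\right]$ with $\sigma\ge0$ [11, Section 4.4]. In these two forms, raise to $\eta$ all diagonal entries of the former and all parameters $\sigma$ of the latter that are smaller than $\eta$. Then divide the pencil by $3$. Both inequalities in (4.1) now hold with room to spare.

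T-even pencils whose determinant has $n-1$ distinct roots are dense. Indeed, the condition is the nonvanishing of a polynomial, and it holds for a direct sum of $[1]$ and suitable blocks $\left[\begin{smallmatrix}0&a+s\\a-s&0\end{smallmatrix}\right]$. After a further arbitrarily small perturbation, we may thus assume that

- $\sigma_{\min}(A)\ge\eta/4$;
- $E$ has $n-1$ singular values that are at least $\eta/4$, and a unit null vector $k$;
- $\det L$ has only simple roots.

Returning to the original pencil multiplies a bound for $\beta$ by $3$ and adds $O(\eta)$, which is harmless.

*Step 2: choice of the border.* Take $\ell(s)=u(-s)^T$, and let $d$ be an independent standard complex normal variable. Then $\widehat L$ is T-even and $g$ is an even function. For a suitable absolute constant $c>0$, with probability at least $3/4$,
$$
\nu(\widehat L)\le1/c,\qquad |k^Tu_1|\ge c/\sqrt n,\qquad |d-u_0^TA^{-1}u_0|\ge c. \tag{4.10}
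$$

On this event, the block inverse formula gives $\|\widehat A^{-1}\|\lesssim\eta^{-2}$. To bound $\widehat E^{-1}$, consider the system
$$Ev+tu_1=f,\qquad -u_1^Tv=b,\qquad \|(f,b)\|=1.$$
Since $k^TE=0$, we have $t=k^Tf/k^Tu_1$, so $|t|\lesssim\sqrt n$. The component of $v$ orthogonal to $k$ then has norm $O(\sqrt n/\eta)$. By the second equation, its component along $k$ is $O(n/\eta)$. Hence $\|\widehat E^{-1}\|\lesssim n/\eta\le\eta^{-2}$.

It follows that, under (4.10), all $n+1$ eigenvalues of $\widehat L$ lie in an annulus
$$c'\eta^2<|\lambda|<1/(c'\eta^2),$$
with an absolute constant $c'>0$. Let $\Omega$ be this annulus with the eigenvalues of $L$ removed.

Each finite eigenvalue $\zeta$ of $L$ is simple and nonzero. So $\operatorname{adj}(L(\zeta))\ne0$, and $(u(\zeta),u(-\zeta))$ has a density on $\mathbb C^{2n}$. Therefore $\det\widehat L(\zeta)=-u(-\zeta)^T\operatorname{adj}(L(\zeta))u(\zeta)$ is nonzero almost surely.

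For fixed $\lambda\in\Omega$, we can write
$$u_{-\lambda}=\alpha u_\lambda+\chi(\lambda,-\lambda)\,u',$$
where $\alpha$ is a nonrandom scalar and $u'$ is Gaussian and independent of $(u_\lambda,d)$. Given $(u_\lambda,d)$, the variable $g(\lambda)$ is thus complex normal with variance $\langle\lambda\rangle^2\chi(\lambda,-\lambda)^2\|x(\lambda)\|^2/n$. By Lemma 4.1, we may apply Lemma 4.2 with $h=2n\eta^2\Lambda/\chi(\lambda,-\lambda)^2$. This gives
$$
\mathbb E\sum_{\lambda_i\in\Omega}|p_i|^2\le2n^2\eta^2\Lambda\int_\Omega\frac{d^2\lambda}{4\pi|\lambda|^2}\lesssim n^2\eta^2\Lambda^2.
$$
By Markov's inequality, we can fix a border satisfying (4.10) for which all eigenvalues of $\widehat L$ are simple zeros of $g$ in $\Omega$, and $\sum_i|p_i|^2\lesssim n^2\eta^2\Lambda^2$. Hölder's inequality then gives
$$
\sum_i|p_i|^{1/2}\le(n+1)^{3/4}\Big(\sum_i|p_i|^2\Big)^{1/4}\lesssim\tau. \tag{4.11}
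$$

*Step 3: pairing of the eigenvectors.* For each $i$, let $i'\ne i$ be the index with $\lambda_{i'}=-\lambda_i$. Since $g$ is even, $p_{i'}=-p_i$. From $\widehat L(\lambda_i)v_i=0$ and $v_j^T\widehat L(-\lambda_j)=0$, we get
$$
v_j^T\widehat Av_i=v_j^T\widehat Ev_i=0\qquad(j\ne i'). \tag{4.12}
$$
Differentiate (4.2) at $\lambda_i$ and multiply from the left by $p_iv_{i'}^T$. The result is
$$v_{i'}^T\widehat Ev_i=-p_ip_{i'}g'(\lambda_i)=p_i/\langle\lambda_i\rangle.$$
By (4.3), this means
$$
v_{i'}^TB_iv_i=p_i. \tag{4.13}
$$

*Step 4: the space $\mathcal V$.* Among the sets $\mathcal I$ containing exactly one index from each pair $\{i,i'\}$, choose one of maximal volume. Fix $i\in\mathcal I$ and let $\mathcal F=\operatorname{span}\{v_j:j\in\mathcal I\setminus\{i\}\}$. Exchanging $i$ with $i'$ does not increase the volume, so
$$\operatorname{dist}(v_{i'},\mathcal F)\le\operatorname{dist}(v_i,\mathcal F)=d_i.$$
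By (4.12), the left-hand side of (4.13) is unchanged if arbitrary vectors of $\mathcal F$ are subtracted from $v_i$ and from $v_{i'}$. Hence
$$|p_i|\le\|B_i\|\,d_i^2\lesssim d_i^2.$$

Let $\widehat{\mathcal V}=\operatorname{span}\{v_i:i\in\mathcal I\}$. By (2.1) and (4.11), every $\hat v=(v,t)\in\widehat{\mathcal V}$ satisfies
$$
|t|\le\|\hat v\|\sum_{i\in\mathcal I}\frac{|p_i|}{d_i}\lesssim\tau\|\hat v\|.
$$
Thus $\|\hat v\|\le2\|v\|$, and the projection $\mathcal V$ of $\widehat{\mathcal V}$ onto the first $n$ coordinates has dimension $(n+1)/2$.

By (4.12), $\hat w^T\widehat A\hat v=\hat w^T\widehat E\hat v=0$ for all $\hat v,\hat w\in\widehat{\mathcal V}$. Every term of these products other than $w^TAv$ and $w^TEv$ contains a last entry of $\hat v$ or $\hat w$. Therefore $\beta(\mathcal V,\mathcal V)\lesssim\tau$. ∎

**Theorem 4.5.** *If $L$ is T-even and satisfies (4.1), then $\delta^{\mathbb S}(L)\lesssim n^{5/4}(\eta\Lambda)^{1/2}$.*

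**Proof.** For odd $n$, apply Lemma 4.4 and Corollary 3.2(1) with $\mathcal W=\mathcal V$.

For even $n$, apply Lemma 4.4 to $(L\oplus[1])/\sqrt2$. We obtain a subspace $\mathcal V'\subseteq\mathbb C^{n+1}$ of dimension $n/2+1$ on which the bilinear forms $A\oplus[1]$ and $E\oplus[0]$ have norm at most $b\lesssim n^{5/4}(\eta\Lambda)^{1/2}$. We may assume $b\le1/2$.

A unit vector $(w,t)\in\mathcal V'$ satisfies $|w^TAw+t^2|\le b$. Hence $1-\|w\|^2\le\|w\|^2+1/2$, that is, $\|w\|\ge1/2$. So the projection $\mathcal W$ of $\mathcal V'$ onto $\mathbb C^n$ has dimension $n/2+1$. It contains $\mathcal V=\{v:(v,0)\in\mathcal V'\}$, which has dimension at least $n/2$, and $\beta(\mathcal V,\mathcal W)\le2b$. Corollary 3.2(1) completes the proof. ∎

Theorem 1.1 follows from Theorems 4.3 and 4.5 and Remark 2.2.

## 5 Unstructured vs. structured distances

For Hermitian pencils, the structured and unstructured distances to a common null space coincide [19, Theorem 3.4]. For the distances to singularity, the ratio is unbounded already when $n=3$.

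**Example 5.1.** For $0<t\le1$, consider the Hermitian pencil
$$
L(s)=\begin{bmatrix}0&0&t^2\\0&t^2&s\\t^2&s&1\end{bmatrix},\qquad \det L(s)=-t^6.
$$
Adding $t^3$ in position $(1,2)$ and $-t^3$ in position $(2,1)$ makes it singular. Hence $\delta(L)\le t^3$.

In Theorem 3.1, only $k=1$ and $k=2$ occur. For $k=1$, every unit vector $v$ satisfies
$$\|Av\|^2+\|Ev\|^2\ge|t^2v_1+v_3|^2+|v_2|^2+|v_3|^2\ge t^4/3.$$
For $k=2$, the ranges of $V$ and $W$ agree, and $\|V^*AV\|\ge t^2$ because two eigenvalues of $A$ are at least $t^2$. Thus $\delta^{\rm Herm}(L)\ge t^2/\sqrt3$.

Larger pencils give a stronger separation, for all the structures considered here.

**Theorem 5.2.** *Let $\mathbb S$ be a $*$-structure or a T-structure, and let $n\ge20$. There are constants $c,C>0$ and regular $n\times n$ pencils $L^{(t)}$ with structure $\mathbb S$ such that, for all sufficiently small $t>0$,*
$$
\nu(L^{(t)})\le C,\qquad \eta(L^{(t)})\le\delta(L^{(t)})\le t^2,\qquad \delta^{\mathbb S}(L^{(t)})\ge ct.
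$$

**Proof.** By Remark 2.2 and scaling, it suffices to treat Hermitian and T-even pencils. For a rational matrix $P$, put $P^\sharp(s)=P(\bar s)^*$ in the first case and $P^\sharp(s)=P(-s)^T$ in the second. A square pencil is structured exactly when $P^\sharp=P$. Let
$$
\Psi(s)=\begin{bmatrix}s^{-4}/2&s^{-2}\\0&(1-s^4)/2\end{bmatrix},\qquad
\Phi=\Psi+\Psi^\sharp=\begin{bmatrix}s^{-4}&s^{-2}\\s^{-2}&1-s^4\end{bmatrix},\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
$$
Then $\det\Phi=-1$ and $\det(J-\Phi)=0$.

Let $N_m$ be the $m\times m$ upper shift matrix, and put $P(s)=(sI_4-N_4)\oplus(I_5-sN_5)$. The first rows of the two diagonal blocks of $P^{-1}$ are $(s^{-1},\dots,s^{-4})$ and $(1,s,\dots,s^4)$. Hence $\Psi=G_1^TP^{-1}G_2$ for constant real $9\times2$ matrices $G_1,G_2$. Define
$$
K=\begin{bmatrix}0&P^\sharp\\P&0\end{bmatrix}\oplus I_{n-20},\qquad
G=\begin{bmatrix}G_1\\G_2\\0\end{bmatrix},\qquad
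L^{(t)}=\begin{bmatrix}0&tG^T\\tG&K\end{bmatrix}.
$$
The pencil $L^{(t)}$ is structured, $K(s)$ is invertible for $s\ne0$, and $G^TK^{-1}G=\Phi$. The Schur complement of $K$ is $-t^2\Phi$, so $L^{(t)}$ is regular. Replacing the zero block by $t^2J$ changes the Schur complement to $t^2(J-\Phi)$. Therefore $\delta(L^{(t)})\le t^2$.

Suppose the lower bound fails. Then there are $t_j\to0$ and singular structured pencils at distance $o(t_j)$ from $L^{(t_j)}$. Write them as
$$
\begin{bmatrix}t_j^2D_j&t_jH_j^\sharp\\t_jH_j&K_j\end{bmatrix}.
$$
Here $H_j\to G$ and $K_j\to K$ as pencils. The $2\times2$ pencils $D_j$ are structured, but may be unbounded.

For each $s\ne0$, we have $\Phi_j(s):=H_j^\sharp(s)K_j(s)^{-1}H_j(s)\to\Phi(s)$. Singularity means $\det(D_j-\Phi_j)=0$, that is,
$$
\det D_j-\operatorname{tr}\big(\operatorname{adj}(D_j)\Phi_j\big)+\det\Phi_j=0. \tag{5.1}
$$
Put $r_j=\max\{1,\nu(D_j)\}$. Along a subsequence, $1/r_j\to\theta\in[0,1]$, and $D_j/r_j$ converges to a structured pencil $D=[d_{ik}]$. If $\theta=0$, then $\nu(D)=1$.

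Divide (5.1) by $r_j$. A pointwise limit of polynomials of degree at most two is again such a polynomial. It follows that
$$
\operatorname{tr}\big(\operatorname{adj}(D)\Phi\big)=d_{22}s^{-4}-(d_{12}+d_{21})s^{-2}+d_{11}(1-s^4)
$$
is a polynomial of degree at most two. The $d_{ik}$ have degree at most one, so $d_{22}=d_{12}+d_{21}=d_{11}=0$. Thus $D=b(s)J$ for a scalar pencil $b$.

Now divide (5.1) by $r_j^2$ and pass to the limit. We obtain $b(s)^2=\theta^2$, so $D=\pm\theta J$. But $D^\sharp=D$, whereas $J^\sharp=-J$. Hence $\theta=0$ and $D=0$, which contradicts $\nu(D)=1$. ∎

For fixed $n$, the logarithms in Theorem 1.1 do not affect the order of the worst case.

**Corollary 5.3.** *Fix $n\ge20$ and a $*$-structure or T-structure $\mathbb S$. Let $\omega(t)$ be the largest value of $\delta^{\mathbb S}(L)$ over the structured $n\times n$ pencils with $\nu(L)\le1$ and $\delta(L)\le t$. Then $\omega(t)\sim ct^q$ as $t\to0^+$, for some $c>0$ and some rational $q$. For the T-structures, $q=1/2$. For the $*$-structures, $1/3\le q\le1/2$.*

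**Proof.** The function $\omega$ is positive for $t>0$, and it is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic to $ct^q$ as $t\to0^+$, with $c>0$ and $q$ rational, by its Puiseux expansion [2]. Theorem 5.2 gives $q\le1/2$. Theorem 1.1 gives $q\ge1/2$ for the T-structures and $q\ge1/3$ for the $*$-structures. ∎

## 6 Conclusion

We have expressed the structured distance to singularity as a minimum over nested subspaces, and bounded it from above in terms of the largest eigenvalue backward error. The exponents in these bounds do not depend on the dimension, and the factors grow polynomially with it. Imposing the structure can increase the distance from order $t^2$ to order $t$. For T-palindromic, T-even and T-odd pencils of any fixed size $n\ge20$, this is exactly the worst case.

For the $*$-structures, we have not closed the gap between the exponents $1/3$ and $1/2$. The argument of Section 4.3 does not carry over, because a Hermitian bordered pencil can have many real eigenvalues, and these have no partners. We also do not claim that the powers of $n$, or the size $20$, are optimal.
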